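# Debiasing Stochastic Optimization: Exact Query Complexity, an Optimal Estimator, and the Limits of Unbiasedness

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

A stochastic gradient is an unbiased estimate of the gradient, but a minimizer computed from stochastic gradients is biased. We determine the cost of removing this bias for strongly convex objectives whose Hessian has a given modulus of continuity. With strong convexity $\lambda$ and noise level $\sigma$, bias $\delta$ and mean squared error $\varepsilon^2$ take $(4+o(1))\sigma^2K^2/(\lambda\varepsilon)^2$ expected queries, in every dimension. Here $K\to\infty$ is the number of steps that the local bound for Newton's method needs to bring an error from $\varepsilon$ down to $\delta$. For a Lipschitz Hessian, the known overhead $\log^2(1/\delta)$ therefore falls to $4(\log_2\log(1/\delta))^2$, and no adaptive estimator does better, even in the constant. Two consequences follow. No exactly unbiased estimator has finite variance and finite expected cost throughout such a class. The mean minimizer of a population of problems with Lipschitz Hessians has minimax error $(2+o(1))\sigma\log_2\log n/(\lambda\sqrt n)$ after $n$ queries.

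## 1 Introduction

Many learning procedures solve a large number of optimization problems roughly and then combine the solutions. Examples are one-shot averaging, stochastic proximal methods and meta-learning. Combining reduces variance and leaves bias in place, so these procedures need a cheap estimator of a minimizer whose bias is far below its standard deviation.

Two answers are available. If each sampled loss can be inspected as a whole function, and the losses are smooth, the minimizer has an exactly unbiased estimator with finite variance and finite expected cost (Blanchet and Glynn, 2015; Blanchet et al., 2019). The standard stochastic gradient oracle is weaker: each query returns one gradient with fresh noise. This is all one has when gradients are privatized, or when the data depend on the point being tried. For this oracle, Asi et al. (2021) obtained bias $\delta$ with an overhead of order $\log^2(1/\delta)$, without assuming smoothness.

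These results leave open what smoothness is worth under the gradient oracle. Does it restore exact unbiasedness? If not, what is the least possible overhead?

In this paper we answer both questions for every modulus of continuity of the Hessian. First, we give an estimator whose overhead is $(2K)^2$, where $K$ counts Newton steps. This is always $o(\log^2(1/\delta))$, and for Hölder Hessians it is exponentially smaller. The estimator uses only runs of stochastic gradient descent (SGD). Second, we prove that no estimator has a smaller overhead, including the leading constant. This is the main technical contribution. It covers arbitrary adaptive queries, random stopping and unbounded outputs.

The lower bound has two further implications. Exact unbiasedness is impossible at finite variance and expected cost. The same factor $(2K)^2$ also appears in a problem with no constraint on bias, that of estimating the average minimizer over a population of tasks.

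**Related work.** The closest work is Asi et al. (2021). Nie et al. (2026) extend their method to $\ell_p$ geometries and heavy tails, and the squared logarithm appears again in the multilevel gradient estimators of Paing and Jacot (2026). Like these, our estimator is a randomized telescoping sum in the manner of Giles (2008) and Rhee and Glynn (2015).

The upper bound uses the fact that smoothness makes the bias of an approximate minimizer of smaller order than its error. Zhang et al. (2013) showed this for empirical minimizers and SGD, and Zhu and Jiang (2018) for subsampled optimization. Lemma 1 uses their argument of linearizing the gradient at the exact solution. Richardson extrapolation can cancel the leading term of the bias (Dieuleveut et al., 2020), but the remaining bias is still polynomial in the step size.

Lower bounds on the trade-off between bias and variance are known for fixed statistical experiments (Liu and Brown, 1993; Derumigny and Schmidt-Hieber, 2023). In our problem the estimator chooses the experiment. Bounding the information gained per query about a perturbed prior, and adding it over tasks, follows the strategy of Lee and Valiant (2021) for mixtures of coins.

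**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm. For a random variable, $\|Y\|_2=(\mathrm EY^2)^{1/2}$. The variance of a random vector is $\mathrm E\|Y-\mathrm EY\|^2$. The letter $C$ denotes absolute constants. The letter $C'$ denotes constants that may depend on the problem class and on tuning parameters, but not on $d$, $\varepsilon$ or $\delta$. Proofs are in the appendices.

## 2 Problem set-up and assumptions

### 2.1 Background

A *problem* consists of a twice continuously differentiable $F:\mathbb R^d\to\mathbb R$, with minimizer $x_F$, and an oracle. The known parameters of the class are $R,\lambda,\sigma>0$, $\kappa>1$ and a function $\omega$.

**Assumption A (Minimizer):** $\|x_F\|\le R$.

**Assumption B (Convexity):** $\lambda I\preceq\nabla^2F(x)\preceq\kappa\lambda I$ for all $x$.

**Assumption C (Smoothness):** $\|\nabla^2F(x)-\nabla^2F(y)\|\le\lambda\,\omega(\|x-y\|)$ for all $x\ne y$. Here $\omega$ is positive and nondecreasing on $(0,\infty)$, $\omega(r)/r$ is nonincreasing, and $\omega(r)\to0$ as $r\to0$.

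**Assumption D (Oracle):** A query at $x$ returns a fresh random vector with mean $\nabla F(x)$ and variance at most $\sigma^2$.

Assumption C allows every nonzero concave modulus of continuity. A Lipschitz Hessian corresponds to $\omega(r)=Lr$.

An *estimator* chooses queries adaptively, using a random seed. It stops after $\tau$ queries and returns $\hat x$. It is *$(\varepsilon,\delta)$-accurate* if, on every problem satisfying Assumptions A–D,
$$\mathrm E\|\hat x-x_F\|^2\le\varepsilon^2,\qquad \|\mathrm E\hat x-x_F\|\le\delta .$$
Let $N(\varepsilon,\delta)$ be the infimum, over such estimators, of the worst-case value of $\mathrm E\tau$. Throughout, $0<\delta<\varepsilon\le\bar\varepsilon$, where $\bar\varepsilon$ is an arbitrary fixed number on which $C'$ may depend.

Put $\bar\omega=\min\{\omega,1/2\}$. For $p>0$ define
$$\Psi_p(r)=r\,\bar\omega(r)^p,\qquad K_p(\varepsilon,\delta)=\min\{k\ge0:\Psi_p^{k}(\varepsilon)\le\delta\},\qquad K=K_1,$$
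where $\Psi_p^k$ is the $k$-fold iterate. An exact Newton step taken at distance $r$ from $x_F$ ends at distance at most $r\omega(r)$. For this reason we call $K$ the *Newton count*.

### 2.2 The debiased estimator

Let $X(r)$ be the last iterate of
$$x_0=0,\qquad x_t=x_{t-1}-\frac{y_t}{\lambda(t+\lceil\kappa\rceil)},\qquad 1\le t\le\lceil\sigma^2/(\lambda r)^2\rceil ,$$
where $y_t$ is the oracle's answer at $x_{t-1}$. Its error is about $r$, while its bias is about $r\omega(r)$ at most. An average of many copies of $X(r)$ is therefore about as accurate as one copy of $X(r\omega(r))$, and costs the same. We use the difference of the two as a correction, which allows consecutive levels to lie almost a full Newton step apart.

**Algorithm 1.**

**Input:** targets $\varepsilon,\delta$; tuning parameters $p\in[1/2,1)$ and $\eta\in(0,1/4]$; the radius $r_*$ of Lemma 1.

***Step 1: choosing the levels.*** Set $r_0=\min\{\eta\varepsilon,r_*\}$, $r_j=\Psi_p(r_{j-1})$ and $J=K_p(r_0,\delta)$. For $1\le j\le J$, set
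$$n_j=\lceil r_{j-1}^2/r_j^2\rceil,\qquad \mu_j=2(1+\eta)^3Jr_j^2/\varepsilon^2 .$$

***Step 2: sampling the corrections.*** For each $j$, draw $P_j\sim\mathrm{Poisson}(\mu_j)$ and compute $P_j$ copies $\Delta_{j,1},\dots,\Delta_{j,P_j}$ of
$$\Delta_j=X(r_j)-\frac1{n_j}\sum_{i=1}^{n_j}X^{(i)}(r_{j-1}).$$
All counts and all runs of SGD are independent.

***Step 3: reweighting.*** Return $\hat x=X(r_0)+\sum_{j=1}^J\mu_j^{-1}\sum_{i=1}^{P_j}\Delta_{j,i}$.

## 3 Our results

### 3.1 Cost of the estimator

**Theorem 1.** *For every $\gamma>0$ there are tuning parameters with which Algorithm 1 is $(\varepsilon,\delta)$-accurate and satisfies*
$$\mathrm E\tau\le\frac{\sigma^2}{\lambda^2\varepsilon^2}\Big[(4+\gamma)K(\varepsilon,\delta)^2+C'\Big].$$

The factor $\sigma^2/(\lambda\varepsilon)^2$ is the leading cost of SGD when bias is of no concern. The bound does not involve the dimension, and it needs only two moments of the noise.

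### 3.2 A matching lower bound

**Theorem 2.** *For every $\gamma>0$ and every $d\ge1$,*
$$N(\varepsilon,\delta)\ge\frac{\sigma^2}{\lambda^2\varepsilon^2}\Big[(4-\gamma)K(\varepsilon,\delta)^2-C'\Big].$$
*The bound holds even if the noise is additive Gaussian with known covariance.*

Together, the theorems give
$$N(\varepsilon,\delta)=(4+o(1))\frac{\sigma^2K(\varepsilon,\delta)^2}{\lambda^2\varepsilon^2}\qquad\text{as }K(\varepsilon,\delta)\to\infty .$$
For $\omega(r)=Lr^\alpha$ with $0<\alpha\le1$, each Newton step multiplies $\log(1/r)$ by $1+\alpha$, up to an additive constant. Hence, for fixed $\varepsilon$ and $\delta\to0$,
$$N(\varepsilon,\delta)=(4+o(1))\frac{\sigma^2}{\lambda^2\varepsilon^2}\left(\frac{\log\log(1/\delta)}{\log(1+\alpha)}\right)^2 .$$

Informally, the constant is $2^2$ because each level has two tasks. It must put unit weight on gradients taken closer to the minimizer, and it must remove unit weight from gradients taken farther away. The two sets of gradients carry independent noise.

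**Remark 1.** Further derivatives do not change the order. Let $\omega(r)=Lr$, fix an integer $\ell\ge2$, and impose any positive bounds on the derivatives of $\nabla F$ of orders $2,\dots,\ell$. For fixed $\varepsilon$, the cost is still at least $(4-o(1))\sigma^2(\log_\ell\log(1/\delta))^2/(\lambda\varepsilon)^2$. The proof is at the end of Appendix B.

## 4 Some consequences

### 4.1 Exact unbiasedness

Theorem 2 excludes unbiased estimators whose variance and cost are bounded uniformly over the class. The uniformity can be dropped.

**Theorem 3.** *Suppose that an estimator satisfies $\mathrm E\hat x=x_F$ on every problem obeying Assumptions A–D. Then on some such problem, $\mathrm E\tau=\infty$ or $\mathrm E\|\hat x\|^2=\infty$.*

Thus the guarantee of Blanchet and Glynn (2015) has no counterpart for the gradient oracle.

### 4.2 The mean minimizer of a population

Let $Q$ be an unknown distribution over problems satisfying Assumptions A–D, and let $\bar x_Q=\mathrm E_Qx_F$. An algorithm has an unlimited supply of independent problems from $Q$. It may query them in any adaptive order and may return to earlier ones. Let $N_{\rm pop}(\varepsilon)$ be the least worst-case expected number of queries that gives mean squared error at most $\varepsilon^2$ for $\bar x_Q$, for all $Q$.

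This task arises in personalized federated learning (Dinh et al., 2020), where the gradient of an average of Moreau envelopes is an affine function of a mean proximal point.

**Theorem 4.** *As $\varepsilon\to0$, uniformly in $d$,*
$$N_{\rm pop}(\varepsilon)=(4+o(1))\frac{\sigma^2K(R,\varepsilon)^2}{\lambda^2\varepsilon^2}.$$

For Lipschitz Hessians, the minimax root mean squared error with $n$ expected queries is therefore
$$(2+o(1))\,\frac{\sigma}{\lambda}\,\frac{\log_2\log n}{\sqrt n}.$$
Averaging the usual multilevel estimator gives order $\log n/\sqrt n$. Theorem 4 improves this rate and shows that $1/\sqrt n$ cannot be reached.

## 5 Summary and remark

We have shown that debiasing a minimizer under the stochastic gradient oracle multiplies the usual cost by the square of twice the Newton count. The result holds for every modulus of continuity of the Hessian and in every dimension. It also rules out exact unbiasedness and gives the minimax cost of estimating a mean minimizer.

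Cost here means the expected number of queries, and Algorithm 1 occasionally makes very long runs. The constants $C'$ have not been optimized and may be large, so the results identify the leading term only. The best dependence of the remainder on $\kappa$ and $R$ is left open.

## Appendix A. Proving Theorem 1

Replace $F(x)$ by $\lambda\sigma^{-2}F(\sigma x/\lambda)$ and $\omega(r)$ by $\omega(\sigma r/\lambda)$. This measures lengths in units of $\sigma/\lambda$ and leaves $K$ unchanged. **In all appendices we therefore take $\lambda=\sigma=1$.**

By Lemma 1, $n_j\le(1+\eta)r_{j-1}^2/r_j^2$, and one copy of $\Delta_j$ uses at most $2(1+\eta)^2r_j^{-2}$ queries. Each of the two independent terms of $\Delta_j$ has variance at most $(1+\eta)r_j^2$ and has mean within $\eta r_j$ of $x_F$. Hence
$$\mathrm E\|\Delta_j\|^2\le\big(2(1+\eta)+4\eta^2\big)r_j^2\le2(1+\eta)^2r_j^2 .$$

The means telescope to $\mathrm E\hat x=\mathrm EX(r_J)$, so the bias is at most $\eta r_J\le\min\{\delta,\eta^2\varepsilon\}$. The $j$th weighted Poisson sum has variance $\mathrm E\|\Delta_j\|^2/\mu_j$. Since $\eta\le1/4$,
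$$\mathrm E\|\hat x-x_F\|^2\le\Big[\eta^4+(1+\eta)\eta^2+\frac1{1+\eta}\Big]\varepsilon^2\le\varepsilon^2 .$$

Finally, $r_0\ge\varepsilon\min\{\eta,r_*/\bar\varepsilon\}$, so
$$\mathrm E\tau\le\frac{1+\eta}{r_0^2}+\sum_{j=1}^J\frac{2(1+\eta)^2\mu_j}{r_j^2}\le\frac{C'+4(1+\eta)^5J^2}{\varepsilon^2}.$$
Take $p=1-3^{-m}$. Lemma 2 gives $J\le K_p(\varepsilon,\delta)\le(1+1/m)K(\varepsilon,\delta)+m+1$. Choosing $m$ large and $\eta$ small proves the theorem. ∎

## Appendix B. Proving Theorem 2

It suffices to treat $d=1$, here and in the later lower bounds. For larger $d$, add $\frac12\sum_{i\ge2}x_i^2$ to the objective and report the additional partial derivatives without noise. We describe a problem by $g=F'$. A query at $x_t$ returns $y_t=g(x_t)+\xi_t$, where the $\xi_t$ are independent $N(0,1)$ variables.

### B.1 Nested functions

Fix $\eta\in(0,1/10]$ so small that $a=1/(1-\eta)$ satisfies $a(1+\eta)\le\kappa$. Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Let $A=\max\{1,\sup|\phi'|,\sup|\phi''|\}$.

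Call $g$ *nested* if, for some $J\ge0$,
$$g(x)=a\Big[x-\beta_0-\sum_{j=1}^J\beta_j\phi_j(x)\Big],\qquad \phi_j(x)=\phi\Big(\frac{x-c_j}{w_j}\Big),\qquad c_j=\sum_{k<j}\beta_k,$$
where $0<w_{j+1}\le w_j/4$ and $|\beta_j|\le(\eta/A)w_j\bar\omega(w_j)$ for $j\ge1$.

Write $I_j=[c_j-w_j,c_j+w_j]$. Then $I_{j+1}$ lies in the middle half of $I_j$, where $\phi_j=1$. This has three consequences.

1. The point $x^*=\sum_{j=0}^J\beta_j$ lies in all the middle halves. So $g(x)=a(x-x^*)$ near $x^*$.
2. At each point at most one $\phi_j'$ is nonzero, and $|\beta_j\phi_j'|\le\eta$. So $|g'/a-1|\le\eta$, which gives Assumption B.
3. If $|x-y|=r$, at most two indices contribute to $g'(x)-g'(y)$. Each contributes at most $2a\eta\,\bar\omega(w_j)\min\{1,r/w_j\}\le2a\eta\,\bar\omega(r)$. Since $4a\eta\le1$, Assumption C holds.

Thus a nested function with $|x^*|\le R$ defines a problem in the class, with minimizer $x^*$.

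### B.2 An information inequality

Put $\nu=\eta^4e^{-1/\eta^2}$. Consider scales satisfying
$$0<b_0\le1,\qquad w_j=\nu b_{j-1},\qquad 0<b_j\le(\eta/A)w_j\bar\omega(w_j)\qquad(j\ge1).\tag{1}$$
Both $b_j$ and $w_j$ fall by a factor of at least $4$ at each step. Fix $J\ge1$. Under the prior $\Pi$, the coefficients $\beta_0,\dots,\beta_J$ are independent and $\beta_j$ is uniform on $[-b_j,b_j]$. Let
$$g_\beta(x)=a\Big[G(x-\beta_0)-\sum_{j=1}^J\beta_j\phi_j(x)\Big],$$
where $G$ is smooth, $|G'-1|\le\eta$, and $G(y)=y$ for $|y|\le w_1$. The zero of $g_\beta$ is again $x^*=\sum_j\beta_j$. Except in Appendix C, $G$ is the identity.

Define
$$\chi_j=\min\Big\{1,\frac{1-|\beta_j|/b_j}{\eta}\Big\},\qquad \zeta_j=-\frac{\partial\chi_j}{\partial\beta_j},\qquad u=\sum_{j=1}^J\chi_{j-1}\zeta_j .$$
The function $\chi_j$ vanishes at $\pm b_j$ and has mean $1-\eta/2$. Also $|\zeta_j|\le1/(\eta b_j)$. Integration by parts gives
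$$\mathrm Eu=0,\qquad \Lambda:=\mathrm E[ux^*]=(1-\eta/2)^2J\ge(1-\eta)J,\qquad |u|\le\frac2{\eta b_J}.\tag{2}$$

The *transcript* $\mathcal T$ consists of the seed and $y_1,\dots,y_\tau$. The covariance $\Lambda$ grows with $J$. The next result shows that the information about $u$ obtained per query does not.

**Proposition 1.** *Let $\beta\sim\Pi$. For every estimator with $\mathrm E\tau<\infty$, the posterior mean $M=\mathrm E[u\mid\mathcal T]$ satisfies*
$$\|M\|_2\le(1/2+C\eta)(\mathrm E\tau)^{1/2}.$$

**Proof.** *Step 1: scores.* Let $\psi_j=-a^{-1}\partial g_\beta/\partial\beta_j$. Then
$$\psi_0=g_\beta'/a,\qquad \psi_j=\phi_j-\sum_{k>j}\beta_k\phi_k'\quad(j\ge1).$$
With $\phi_0\equiv1$, we have $|\psi_j-\phi_j|\le\eta$ for all $j$. For $j\ge1$, $\psi_j$ vanishes outside $I_j$. Moreover $\phi_{j-1}=1$ wherever $\phi_j\neq0$, so
$$\big|\chi_j\psi_j-\tfrac12\psi_{j-1}\big|\le\tfrac12+\tfrac32\eta .\tag{3}$$

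Extend the queries past $\tau$ by $x_t=0$, and put $S^j_t=-\sum_{i\le t}\psi_j(x_i)\xi_i$. These are martingales for the filtration generated by $\beta$, the seed and the noise.

The seed and the earlier answers determine each query and each stopping decision. Hence the posterior density of $\beta$ given $\mathcal T$ is proportional to $L_\tau(\beta)$ on the support of $\Pi$, where
$$L_t(\beta)=\prod_{i\le t}e^{-(y_i-g_\beta(x_i))^2/2},\qquad \frac{\partial\log L_t}{\partial\beta_j}=aS^j_t .$$
For $0\le j\le J$ and bounded $h(\beta)$ not depending on $\beta_j$, integration by parts yields
$$\mathrm E[h\zeta_j\mid\mathcal T]=a\,\mathrm E[h\chi_jS^j_\tau\mid\mathcal T].\tag{4}$$

Define the times $U_0=0$ and
$$U_j=\lfloor\eta^4w_j^{-2}\rfloor\quad(1\le j\le J+1),\qquad V_j=\lceil\eta^{-4}b_j^{-2}\rceil\quad(0\le j\le J).$$
By (1) and the choice of $\nu$, we have $U_j<V_j<U_{j+1}$ and $\log(U_{j+1}/V_j)\ge\eta^{-2}$.

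*Step 2: early queries rarely hit a narrow interval.* Let $Z=\max_{t\le\tau}|S^0_t|$. Doob's inequality gives $\mathrm EZ^2\le C\,\mathrm E\tau$.

Condition on the seed, on $y_1,\dots,y_{t-1}$ and on $\beta_1,\dots,\beta_J$. This determines $x_t$ and the event $\{\tau\ge t\}$. The conditional density $f$ of $\beta_0$ is proportional to $L_{t-1}$ on $[-b_0,b_0]$. It satisfies $\sup f\le1/(2b_0)+\int|f'|$, and $\int|f'|$ is the conditional mean of $a|S^0_{t-1}|$.

For $k\ge1$, the event $x_t\in I_k$ confines $\beta_0$ to an interval of length $2w_k$. Therefore
$$\Pr(\tau\ge t,\ x_t\in I_k)\le Cw_k\,\mathrm E\big[1_{\{\tau\ge t\}}(b_0^{-1}+Z)\big].$$
Since $\psi_k$ is bounded and vanishes outside $I_k$, summing over $t\le T$ gives
$$\mathrm E(S^k_{\tau\wedge T})^2\le Cw_k\,\mathrm E\big[(\tau\wedge T)(b_0^{-1}+Z)\big].\tag{5}$$

Set $D_0=0$ and $D_k=w_k\mathrm E[(\tau\wedge U_k)(b_0^{-1}+Z)]$ for $1\le k\le J$. The geometric decay of the $w_k$ gives
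$$\sum_kw_k/b_0\le2\nu,\qquad \sum_k\min\{w_k\tau,\eta^4/w_k\}\le4\eta^2\sqrt\tau .$$
By the Cauchy–Schwarz inequality,
$$\sum_kD_k\le2\nu\,\mathrm E\tau+4\eta^2\,\mathrm E[Z\sqrt\tau]\le C\eta^2\,\mathrm E\tau .\tag{6}$$

*Step 3: choosing cut points.* Fix $0\le j\le J$. Apply Lemma 3 to the martingale $(S^j_{U_j+t}-S^j_{U_j})/(1+\eta)$ and the stopping time $\tau_j=\tau\wedge U_{j+1}-\tau\wedge U_j$. We obtain
$$\sum_{T=V_j}^{U_{j+1}-1}\frac1T\,\mathrm E\big[1_{\{\tau>T\}}(S^j_T-S^j_{U_j})^2\big]\le C\,\mathrm E\tau_j .$$
The weights $1/T$ add up to at least $\eta^{-2}$, and $\sum_j\tau_j\le\tau$. So there are deterministic integers $T_j\in[V_j,U_{j+1})$ with
$$\sum_{j=0}^J\mathrm E\big[1_{\{\tau>T_j\}}(S^j_{T_j}-S^j_{U_j})^2\big]\le C\eta^2\,\mathrm E\tau .\tag{7}$$

*Step 4: decomposing the posterior mean.* The events
$$W_0=\{\tau\le T_0\},\qquad W_j=\{T_{j-1}<\tau\le T_j\}\ \ (1\le j\le J),\qquad W_{J+1}=\{\tau>T_J\}$$
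form a partition determined by $\mathcal T$. Let $Y^j_t=\chi_{j-1}(\chi_jS^j_t-\frac12S^{j-1}_t)$. On $W_j$ with $1\le j\le J$, define
$$\Gamma_1=\sum_{1\le k<j}\chi_{k-1}\zeta_k+\tfrac12\zeta_{j-1},\qquad \Gamma_2=\sum_{k>j}\chi_{k-1}\chi_kS^k_\tau,\qquad \Gamma_3=Y^j_\tau .$$
On $W_0$, use the same formula for $\Gamma_2$ and set $\Gamma_1=\Gamma_3=0$. On $W_{J+1}$, set $\Gamma_1=u$ and $\Gamma_2=\Gamma_3=0$.

On $W_j$, apply (4) to the terms of $u$ with index $k\ge j$. For $1\le j\le J$, also add $\frac12(\zeta_{j-1}-a\chi_{j-1}S^{j-1}_\tau)$, which has posterior mean zero by (4). This shows that
$$M=\mathrm E[\Gamma_1+a\Gamma_2+a\Gamma_3\mid\mathcal T].\tag{8}$$

*Step 5: bounding the three terms.* On $W_j$ with $j\ge1$, we have $\tau>V_{j-1}$ and $|\Gamma_1|\le2/(\eta b_{j-1})\le2\eta\sqrt\tau$. Hence $\mathrm E\Gamma_1^2\le4\eta^2\mathrm E\tau$.

On $W_j$ with $j<J$, we have $\tau<U_{j+1}$. Minkowski's inequality and (5) give
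$$\|1_{W_j}\Gamma_2\|_2\le\sum_{k>j}\|S^k_{\tau\wedge U_{j+1}}\|_2\le C\sum_{k>j}\Big(\frac{w_k}{w_{j+1}}D_{j+1}\Big)^{1/2}\le CD_{j+1}^{1/2}.$$
Elsewhere $\Gamma_2=0$. By (6), $\mathrm E\Gamma_2^2\le C\eta^2\mathrm E\tau$.

On $W_j$ with $1\le j\le J$, write
$$\Gamma_3=\big(Y^j_{\tau\wedge T_j}-Y^j_{\tau\wedge T_{j-1}}\big)+Y^j_{T_{j-1}} .$$
By (3) and the orthogonality of martingale increments,
$$\sum_{j=1}^J\mathrm E\big(Y^j_{\tau\wedge T_j}-Y^j_{\tau\wedge T_{j-1}}\big)^2\le\big(\tfrac12+\tfrac32\eta\big)^2\mathrm E\tau .$$
For the remaining part,
$$|Y^j_{T_{j-1}}|\le|S^j_{T_{j-1}}|+|S^{j-1}_{U_{j-1}}|+|S^{j-1}_{T_{j-1}}-S^{j-1}_{U_{j-1}}| .$$
Restrict to $\{\tau>T_{j-1}\}$ and recall that $U_{j-1}<T_{j-1}<U_j$. By (5), the first two terms have second moments at most $CD_j$ and $CD_{j-1}$. The third is covered by (7). With (6), this gives $\sum_j\mathrm E[1_{W_j}(Y^j_{T_{j-1}})^2]\le C\eta^2\mathrm E\tau$.

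Since the $W_j$ are disjoint, $\|\Gamma_3\|_2\le(1/2+C\eta)(\mathrm E\tau)^{1/2}$. Conditional expectation contracts $L^2$ and $a\le1+2\eta$, so (8) proves the proposition. ∎

### B.3 Completing the proof

Take an $(\varepsilon,\delta)$-accurate estimator with $\mathrm E\tau\le N<\infty$ on every problem. Suppose that the scales satisfy (1), $b_0\le\min\{\eta\varepsilon,R/2\}$ and $b_J>\delta$. Then $|x^*|\le2b_0$, every $g_\beta$ is in the class, and $\|\hat x\|_2\le(1+2\eta)\varepsilon$. By (2), the bias constraint and Proposition 1,
$$(1-\eta)J-\frac2\eta\le\mathrm E[\hat xu]=\mathrm E[\hat xM]\le(1/2+C\eta)\,\varepsilon\sqrt N .\tag{9}$$

It remains to choose the scales. Fix an integer $m\ge1$ and put $p=1+3^{-m}$. Choose $b_*\le\min\{1,R/2\}$ with $\bar\omega(b_*)^{p-1}\le\eta\nu^2/A$. Let $b_0=\min\{\eta\varepsilon,b_*\}$, and take each later $b_j$ as large as (1) allows. Since $\bar\omega(\nu b)\ge\nu\bar\omega(b)$,
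$$b_j\ge(\eta\nu^2/A)\,b_{j-1}\bar\omega(b_{j-1})\ge\Psi_p(b_{j-1}).$$

If $b_1\le\delta$, then $K(\varepsilon,\delta)\le C'$ by Lemma 2, and there is nothing to prove. Otherwise let $J$ be the last index with $b_J>\delta$. Then $K_p(b_0,\delta)\le J+1$, and Lemma 2 gives
$$K(\varepsilon,\delta)\le(1+1/m)J+C'.\tag{10}$$
Combining (9) and (10),
$$K(\varepsilon,\delta)\le(1+1/m)(1/2+C\eta)\,\varepsilon\sqrt N+C'.$$
Squaring, with $m$ large and $\eta$ small, proves Theorem 2. ∎

**Proof of Remark 1.** Take instead $b_j=cw_j^\ell$ for $j\ge1$. For $2\le k\le\ell$, at most one $\phi_j^{(k)}$ is nonzero at each point, so $|g_\beta^{(k)}|\le ac\sup|\phi^{(k)}|$. For small $c$, both (1) and the prescribed derivative bounds hold. For fixed $\varepsilon$ we have $\log(1/b_j)=O(\ell^j)$. Thus (9) applies with $J\ge\log_\ell\log(1/\delta)-O(1)$. Let $\delta\to0$ and then $\eta\to0$. ∎

## Appendix C. Proving Theorem 3

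Fix $\eta$ as in Appendix B. Let $\mathcal X$ be the closure, in the uniform distance, of the nested functions with zero in $(-R,R)$. This is a complete metric space. The derivatives of nested functions are uniformly bounded and equicontinuous. By the Arzelà–Ascoli theorem, every member of $\mathcal X$ therefore satisfies Assumptions A–C.

Suppose that $H(g)=\mathrm E_g[\tau+\hat x^2]$ is finite on all of $\mathcal X$. Then
$$H(g)=\mathrm E_{\rm seed}\sum_{n\ge0}\int1_{\{\tau=n\}}(n+\hat x^2)\prod_{t\le n}\frac{e^{-(y_t-g(x_t))^2/2}}{\sqrt{2\pi}}\,dy_1\cdots dy_n .$$
By Fatou's lemma, $H$ is lower semicontinuous. By Baire's theorem, there are a finite $B$ and an open ball of $\mathcal X$ on which $H\le B$. This ball contains a nested function $g_0$ with zero $z\in(-R,R)$.

Take $G(y)=g_0(y+z)/a$, which equals $y$ near $0$, and choose scales satisfying (1) with $b_0$ small. The function $g_\beta(\cdot-z)$ consists of the levels of $g_0$, translated by $\beta_0$, followed by $J$ narrower levels. It is therefore nested. Its zero is within $2b_0$ of $z$, and its distance from $g_0$ is at most $2\kappa b_0$. So for small $b_0$ it lies in the ball, for every $\beta$ and every $J$.

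Apply Proposition 1 in the coordinate $x-z$. Unbiasedness and (2) give
$$(1-\eta)J\le\mathrm E[\hat xu]=\mathrm E[\hat xM]\le CB .$$
This is false for large $J$. ∎

## Appendix D. Proving Theorem 4

*Upper bound.* Fix $\gamma\in(0,1)$ and put $v=R/\gamma$. Run the $(v,\gamma\varepsilon)$-accurate estimator of Theorem 1 on each of
$$n=\Big\lceil\frac{(v+R)^2}{(1-\gamma^2)\varepsilon^2}\Big\rceil$$
independent problems, and average the outputs. Each output has mean within $\gamma\varepsilon$ of $\bar x_Q$ and variance at most $(v+R)^2$. So the mean squared error is at most $\varepsilon^2$.

The expected cost is at most $nv^{-2}[(4+\gamma)K(v,\gamma\varepsilon)^2+C']$. By Lemma 2, $K(v,\gamma\varepsilon)\le K(R,\varepsilon)+C'$. Also $K(R,\varepsilon)\to\infty$. Letting $\varepsilon\to0$ and then $\gamma\to0$ gives the upper bound.

*Lower bound.* We use the van Trees inequality (Gill and Levit, 1995) in the following form. Suppose that the density of the data is absolutely continuous in $s\in[-h,h]$, and that for each $s$ the score has mean zero and second moment at most $I$. Then every estimator $\hat s$ satisfies
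$$\sup_{|s|\le h}\mathrm E_s(\hat s-s)^2\ge\frac1{I+\pi^2/h^2}.$$

Take the scales of Appendix B.3, now with $b_0=b_*$, and let $J$ be the last index with $b_J>\varepsilon$. As in (10), $K(R,\varepsilon)\le(1+1/m)J+C'$. Put $h=\eta^2b_J/2$. For $|s|\le h$, (2) gives $|su|\le\eta$. Hence $\Pi_s=(1+su)\Pi$ is a population, and its mean minimizer is $s\Lambda$.

Consider an algorithm with mean squared error at most $\varepsilon^2$ and expected cost at most $N<\infty$ on every population. Let $\tau^{(i)}$ be the number of queries to problem $i$. Let $M_i$ be the posterior mean of $u$ under $\Pi$ given those queries and their answers, so that $M_i=0$ if $\tau^{(i)}=0$.

The likelihood factorizes over problems. The full transcript therefore has density $\prod_i(1+sM_i)$ relative to $s=0$, and its score is
$$\sum_i\frac{M_i}{1+sM_i},\qquad\text{where}\qquad \frac{M_i}{1+sM_i}=\mathrm E_s\Big[\frac{u_i}{1+su_i}\,\Big|\,\text{transcript}\Big].$$
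Here $u_i$ is the value of $u$ for problem $i$. Under $\Pi_s$ the variables $u_i/(1+su_i)$ have mean zero and are independent. They are also conditionally independent given the transcript. Thus the terms of the score have mean zero and are orthogonal.

Fix $i$ and $s$. Regard the other problems and their noise as part of the seed. The algorithm is then an estimator for problem $i$ alone, with stopping time $\tau^{(i)}$. Proposition 1 applies when problem $i$ is drawn from $\Pi$. Changing its law to $\Pi_s$ multiplies nonnegative expectations by a factor in $[1-\eta,1+\eta]$. Hence
$$\mathrm E_s\Big(\frac{M_i}{1+sM_i}\Big)^2\le(1/4+C\eta)\,\mathrm E_s\tau^{(i)} .$$

So the series for the score converges in $L^2$, has mean zero, and has second moment at most $(1/4+C\eta)N$. Apply the van Trees inequality to the algorithm's output divided by $\Lambda$. This gives
$$(1/4+C\eta)N\ge\frac{\Lambda^2}{\varepsilon^2}-\frac{\pi^2}{h^2}\ge\frac{(1-\eta)^2J^2-4\pi^2\eta^{-4}}{\varepsilon^2}.$$
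Let $\varepsilon\to0$, and then $\eta\to0$ and $m\to\infty$. ∎

## Appendix E. Lemmas

**Lemma 1.** *For $p\in[1/2,1)$ and $\eta>0$ there is $r_*>0$, independent of $d$ and of the problem in the class, such that all $r\le r_*$ satisfy*
$$\mathrm E\|X(r)-x_F\|^2\le(1+\eta)r^2,\qquad \|\mathrm EX(r)-x_F\|\le\eta\Psi_p(r),$$
*as well as $\lceil r^{-2}\rceil\le(1+\eta)r^{-2}$ and $\bar\omega(r)^{2p}\le\eta$.*

**Proof.** The last two inequalities clearly hold for small $r$. Let $r\le1$, $n=\lceil r^{-2}\rceil$, $t_0=\lceil\kappa\rceil$, $s_t=t+t_0$ and $e_t=x_t-x_F$.

We have $\nabla F(x_{t-1})=H_te_{t-1}$, where $H_t$ is the average of the Hessian along the segment from $x_F$ to $x_{t-1}$. By Assumption B, $\|I-H_t/s_t\|\le s_{t-1}/s_t$. Hence $s_t^2\mathrm E\|e_t\|^2\le s_{t-1}^2\mathrm E\|e_{t-1}\|^2+1$, and so
$$\mathrm E\|e_t\|^2\le\frac{t+t_0^2R^2}{(t+t_0)^2}.$$
This proves the first claim for small $r$. It also shows that $\mathrm E\|e_{t-1}\|^2\le C'/t$.

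Next write $\nabla F(x_{t-1})=\nabla^2F(x_F)e_{t-1}+\rho_t$. Assumptions B and C give $\|\rho_t\|\le2\kappa\|e_{t-1}\|\,\bar\omega(\|e_{t-1}\|)$. Taking expectations in the iteration,
$$s_t\|\mathrm Ee_t\|\le s_{t-1}\|\mathrm Ee_{t-1}\|+\mathrm E\|\rho_t\| .$$

Let $q=(1+p)/2<1$. For all $v>0$,
$$\bar\omega(v)\le\bar\omega(v)^q\le\bar\omega(r)^q\big(1+(v/r)^q\big).$$
By Jensen's inequality,
$$\sum_{t\le n}\mathrm E\|\rho_t\|\le C'\bar\omega(r)^q\sum_{t\le n}\big(t^{-1/2}+r^{-q}t^{-(1+q)/2}\big)\le C'\bar\omega(r)^q/r .$$
Since $\bar\omega(r)\ge r\bar\omega(1)$, we conclude that
$$\|\mathrm Ee_n\|\le t_0Rr^2+C'r\bar\omega(r)^q\le C'r\bar\omega(r)^q .$$
The second claim follows because $\bar\omega(r)^{q-p}\to0$. ∎

**Lemma 2.** *(a) For $0<c<1$, both $K(\varepsilon/c,\delta)$ and $K(\varepsilon,c\delta)$ are at most $K(\varepsilon,\delta)+\lceil\log_2(1/c)\rceil$.*

*(b) Let $m\ge1$ be an integer, and let $p,q\in[1/2,2]$ with $|p-q|\le3^{-m}$. Then $K_p(\varepsilon,\delta)\le(1+1/m)K_q(\varepsilon,\delta)+m+1$.*

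**Proof.** Part (a) holds because $\Psi_1$ is increasing and $\Psi_1(r)\le r/2$.

In (b), the case $p\ge q$ is immediate, so let $p<q$. In the coordinate $y=\log(1/r)$, the map $\Psi_p$ becomes $y\mapsto y+p\varphi(y)$, where $\varphi(y)=-\log\bar\omega(e^{-y})$. By Assumption C, $\varphi$ is positive, nondecreasing and $1$-Lipschitz.

Let $y_k$ and $z_k$ be the iterates for $p$ and $q$ from a common starting point. Then $z_k\ge y_k$ and
$$z_{k+1}-y_{k+1}\le3(z_k-y_k)+3^{-m}\varphi(y_k).$$
Therefore $z_m-y_m\le\varphi(y_m)/2$, which gives $z_m\le y_{m+1}$. Thus $\Psi_p^{m+1}\le\Psi_q^m$ everywhere. By monotonicity, $K_p\le(m+1)\lceil K_q/m\rceil$. ∎

**Lemma 3.** *Let $S_t=\sum_{i\le t}h_i\xi_i$, where the $h_i$ are predictable, $|h_i|\le1$, and each $\xi_i$ is $N(0,1)$ given the past. For every bounded stopping time $\tau$,*
$$\sum_{t\ge1}t^{-1}\,\mathrm E\big[1_{\{\tau>t\}}S_t^2\big]\le28\,\mathrm E\tau .$$

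**Proof.** Put $\Phi_0=z_0=0$, and for $t\ge1$ put $\Phi_t=S_t^4/t$ and $z_t=S_t^2/t$. We have $\mathrm E[S_{t+1}^4\mid\mathcal F_t]\le S_t^4+6S_t^2+3$. So for every $t\ge0$,
$$\mathrm E[\Phi_{t+1}-\Phi_t\mid\mathcal F_t]\le-\tfrac12z_t^2+6z_t+3\le28-z_t .$$
Multiply by $1_{\{\tau>t\}}$, take expectations and sum over $t$. The left side becomes $\mathrm E\Phi_\tau\ge0$, which proves the claim. ∎
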